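\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\def\U{\mathcal{U}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cA{\mathcal{A}}

\title{Active Ranking with Query Complexity Polynomial in $d$ and $\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many pairwise comparisons are needed to rank $n$ known points of $\R^d$ by distance from an unknown reference point. Jamieson and Nowak stated that $O(d\log n)$ comparisons suffice on average for a uniformly random ranking, but Bodini recently showed that their proof is invalid and that their algorithm does not meet this bound. We prove that for every $n$, every $d$ and every configuration in general position, a greedy algorithm identifies all but a $\delta$ fraction of the rankings within $(d\log n/\delta)^{C}$ comparisons, where $C$ is an absolute constant. To our knowledge this is the first guarantee for arbitrary configurations that is polynomial in both $d$ and $\log n$. It is optimal up to the value of $C$. The proof rests on a property of long geodesics in the hypercube, which we establish with a heavy-tailed random walk and a fractional Hardy inequality.
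\end{abstract}

\section{Introduction}

Let $\theta_1,\dots,\theta_n$ be objects with known locations in $\R^d$. A reference point $r\in\R^d$ ranks them by increasing distance, and we wish to learn this ranking by asking which of two objects is closer to $r$. At most $n^{2d}$ rankings can arise, so a ranking is described by $O(d\log n)$ bits. Individual rankings may nevertheless require $n-1$ comparisons, even in the plane \cite{jn}. The question is whether a \emph{typical} ranking can be learned at a cost close to its description length, however the objects are placed.

The main theorem of Jamieson and Nowak \cite[Theorem 3]{jn} answers yes. It states that inserting the objects in random order costs $O(d\log n)$ comparisons on average over a uniformly random ranking. Its proof assumes that a uniform ranking induces a uniform ranking on a random subset of the objects. Bodini \cite{bodini} observed that this is false, and proved that insertion costs at least of order $d^{3/2}\log n$ on some configurations. His upper bounds concern randomly placed objects in fixed dimension. For arbitrary configurations this leaves open whether any algorithm achieves a polynomial in $d$ and $\log n$, even for half of the rankings. We show that one does.

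\subsection{Problem statement}

We work in the model of \cite{jn}. The query $q_{i,j}$ returns the side of the perpendicular bisector of $\theta_i$ and $\theta_j$ on which $r$ lies.

\medskip\noindent\textbf{A1 Embedding:} The locations are known and in general position. That is, for each forest on $\{1,\dots,n\}$ with $k\le d+1$ edges, the bisectors of its edges meet in a flat of dimension $d-k$, which is empty if $k=d+1$. The reference lies on no bisector. We write $\Sigma_{n,d}$ for the set of rankings that arise.

\medskip\noindent\textbf{A2 Consistency:} All queries are answered correctly.

\begin{definition}
An algorithm may stop only when a single member of $\Sigma_{n,d}$ agrees with the answers received. The number of queries it makes is $M_n$. We write $\P_\pi$ and $\E_\pi$ when the ranking has distribution $\pi$, and $\U$ for the uniform distribution on $\Sigma_{n,d}$.
\end{definition}

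Our main result, Theorem~\ref{main}, is that the algorithm of Figure~\ref{alg} satisfies
\[
\P_\U\Big(M_n>(d\log_2 n/\delta)^{C}\Big)\le\delta
\]
for all $n$, $d$ and $\delta\le1/2$, on every configuration satisfying \textbf{A1}. Conversely, for small $\delta$ and $n\ge d^2/\delta$, every algorithm needs $\Omega(d\log n+d^2/\delta)$ queries to reach this confidence on some configuration (Section~\ref{sec:lower}). The two bounds are polynomially related.

These results have three limitations. The upper bound controls the quantiles of $M_n$; for the mean we deduce only a bound of the form $d\,n^{1-c}\log^2n$ (Corollary~\ref{mean}). The exponent $C$ is large, so the gain is in the dependence on $d$ and in the generality of the configuration, and not in the power of $\log n$. Finally, a direct implementation of the algorithm takes time $n^{O(d)}$.

\begin{figure}[h]
\centering
\fbox{\parbox{4.6in}{\underline{\bf Greedy Query Selection Algorithm}\\[3pt]
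input: $n$ objects in $\R^d$\\
initialize: $K=\Sigma_{n,d}$\\[3pt]
while $|K|>1$\\
\mbox{\quad} request a query $q_{i,j}$ that splits $K$ as evenly as possible\\
\mbox{\quad} delete from $K$ the rankings that disagree with the answer\\[3pt]
output: the ranking left in $K$}}
\caption{Generalized binary search over rankings. Ties are broken by any fixed rule.}\label{alg}
\end{figure}

\section{Motivation and related work}

An embedding is useful only if the cost of ranking grows moderately with its dimension. For arbitrary configurations, Fredman's theorem \cite{fredman} gives $\log_2|\Sigma_{n,d}|+2n$ comparisons, which is linear in $n$. The zone theorem \cite{ess}, the classical tool for counting hyperplanes near a cell, treats $d$ as a constant. Point location algorithms achieve $\tilde O(d\log n)$ queries in the worst case \cite{hklm}, but they and the algorithms of \cite{klmz} query hyperplanes outside the given arrangement. An $O(d\log n)$ average bound for general arrangements is stated in \cite{kumar}; as noted in \cite{bodini}, it repeats the invalid step of \cite{jn}.

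The algorithm of Figure~\ref{alg} is well known \cite{dasgupta,nowak}, as is the fact that it competes with any decision tree up to a logarithmic factor. Our task is to show that a shallow tree exists. Random queries locate the reference approximately, by the usual $\varepsilon$-net argument \cite{hw}. The difficulty is that the remaining region could be cut by a huge number of bisectors, each splitting off a tiny fraction of its rankings. We do not bound the number of these bisectors. We show instead that a short list of them contains, for most rankings, the $d$ bisectors that determine the ranking (Lemma~\ref{predict}).

That lemma is the new ingredient. It plays a random walk against the small number of possible endpoints, an idea taken from entropy arguments for spaces of polynomial growth \cite{bdky,ozawa}. The analytic step adapts the power-function method used for fractional Hardy inequalities on a half-space \cite{bd,kl} to a discrete setting and an exponent below one. We prove the version we need.

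\section{Geometry of the set of rankings}

The $N=\binom n2$ bisectors divide $\R^d$ into cells, one for each member of $\Sigma_{n,d}$.

\subsection{Counting rankings}

Under \textbf{A1} one has $|\Sigma_{n,d}|=\sum_{k=0}^d e_k(1,\dots,n-1)$, where $e_k$ is the $k$th elementary symmetric polynomial \cite{gt,zaslavsky}. This is the solution of the recursion in \cite[Lemma 1]{jn}.

\begin{lemma}\label{count}
Assume \textbf{A1} and $n\ge8d^2$. Then $\sum_{k<d}\binom Nk\le\frac{4d}{N}\binom Nd$ and $\frac12\binom Nd\le|\Sigma_{n,d}|\le2\binom Nd$.
\end{lemma}
\begin{proof}
For $k\le d$ we have $\binom N{k-1}/\binom Nk\le 2d/N\le1/2$, which gives the first claim. The upper bound follows because $N$ hyperplanes create at most $\sum_{k\le d}\binom Nk$ cells. For the lower bound, $d!\,e_d(1,\dots,n-1)/N^d$ is the probability that $d$ independent draws are distinct when $i\in\{1,\dots,n-1\}$ has probability $i/N\le2/n$. This is at least $1-d^2/n\ge1/2$.
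\end{proof}

\subsection{Lower bounds for typical rankings}\label{sec:lower}

At most $2^m$ rankings can be identified within $m$ queries. For $n\ge8d^2$, identifying half of them therefore takes $\Omega(d\log n)$ queries. The next theorem gives a second obstruction. It hides a short interval of objects, in the spirit of the worst-case examples of \cite{dasgupta,jn}, and is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{lower}
Let $d\ge2$ and $n\ge64d^2$. There is a configuration satisfying \textbf{A1} on which every algorithm, randomized or not, has $\P_\U(M_n>m)\ge2^{-16}d^2/m$ for all integers $m$ with $d^2\le m\le n/64$.
\end{theorem}

Thus if $\delta\le2^{-17}$ and $n\ge d^2/\delta$, confidence $1-\delta$ requires more than $2^{-17}d^2/\delta$ queries. Taking $m=d^2$ and $n=64d^2$ shows that no algorithm achieves $O(d\log n)$ with an absolute constant.

\subsection{Replacing cells by vertices}\label{sec:vertices}

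Choose a point in each cell. Perturb the bisectors so slightly that no chosen point changes sides, and so that the resulting arrangement $\cH$ is \emph{simple}: any $d$ hyperplanes meet in exactly one point, called a vertex, and no $d+1$ meet. Each ranking now corresponds to a cell of $\cH$ that gives the same answers to all queries.

Fix a linear height function that is nonconstant on every \emph{line}, meaning an intersection of $d-1$ hyperplanes. Let $B_v$ be the set of $d$ hyperplanes through a vertex $v$. Exactly one of the $2^d$ closed cones they bound has $v$ as its unique lowest point. Let $c_v$ be the cell in this cone that is incident to $v$.

\begin{lemma}\label{vertex}
If $c_v$ and $c_w$ give the same answers on $B_v\cup B_w$, then $v=w$. Exactly $\sum_{k<d}\binom Nk$ cells of $\cH$ are not of the form $c_v$.
\end{lemma}
\begin{proof}
Each of $v,w$ lies in the other's cone, so if they were distinct each would be strictly higher than the other. In particular the $\binom Nd$ cells $c_v$ are distinct. A simple arrangement has $\sum_{k\le d}\binom Nk$ cells in all.
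\end{proof}

It therefore suffices to find, for most $v$, a short list of hyperplanes containing $B_v$.

\section{Analysis of greedy query selection}

Throughout this section $n\ge8d^2$ unless stated otherwise, and $\lambda=\ln\big(2d\binom Nd\big)$. Thus $1\le\lambda=O(d\log n)$.

\subsection{Sites and runs}

A \emph{site} is a pair $x=(v,h)$ with $h\in B_v$, and its \emph{label} is $h(x)=h$. There are $d\binom Nd=e^\lambda/2$ sites. The site $x$ belongs to the line cut out by $B_v\setminus\{h\}$. Let $s(x)\in\{\pm1\}^{\cH}$ be the sign vector of a point on this line just below $v$, with the value $+1$ on the hyperplanes containing the line. Then $s(x)$ agrees with the answers of $c_v$ outside $B_v$.

\begin{definition}
Let $\cL\subseteq\cH$. An \emph{$\cL$-run} is a sequence of sites $x_1,\dots,x_T$ with distinct labels in $\cL$ such that, on the coordinates in $\cL$, the vector $s(x_{i+1})$ is obtained from $s(x_i)$ by reversing coordinate $h(x_i)$.
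\end{definition}

The $N-d+1$ sites of a line, taken from bottom to top, form an $\cH$-run. A contiguous part of a run is a run. If $\cL'\subseteq\cL$, then deleting from an $\cL$-run the sites with labels outside $\cL'$ leaves an $\cL'$-run.

\subsection{The probability that a label is rare}

The next lemma says that the label of a typical site can be predicted from an approximation to its sign vector. Let $\rho(x,y)$ be the number of coordinates in $\cL$ at which $s(x)$ and $s(y)$ differ.

\begin{lemma}\label{predict}
There is an absolute constant $C_1$ with the following property. Let $0<\eta<1$, $R\ge1$ and $P=(2\lambda/\eta)^{C_1}$. Let $V$ be a disjoint union of $\cL$-runs, each with at least $PR$ sites. Partition $V$ in any way into \emph{blocks} of $\rho$-diameter at most $R$. Call a site \emph{rare} if its label is carried by less than a $1/(PR)$ fraction of its block. Then at most $\eta|V|$ sites are rare.
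\end{lemma}

The idea is to run a random walk that repeatedly reverses rare labels. If many of these reversals persisted to the end, the endpoint would carry more information than $\lambda$ allows. Long jumps along runs ensure that enough of them do persist.

We first remove the ends of the runs. Extend each run $x_1,\dots,x_T$ to a cycle of $2T$ sites, with sign vectors in $\{\pm1\}^{\cL}$, by reversing $h(x_1),\dots,h(x_T)$ in order and then reversing them again in the same order. The added sites are formal objects. Each forms a block by itself and none is rare. Let $W$ be the set of old and added sites, so $|W|=2|V|\le e^\lambda$.

For an integer $t\ge3$ put $\ell=\lceil t^2R\rceil$ and $L=t^8\ell$. A \emph{flight} is the continuous-time walk on a cycle that jumps by $k$ positions at rate $|k|^{-9/8}$ for each $0<|k|\le L$, run for time $\ell^{1/8}$. Let $X_0$ be uniform on $W$. In round $i=1,\dots,t$, \emph{resample} by drawing $Y_i$ uniformly from the block of $X_{i-1}$, and let $X_i$ be the endpoint of a flight from $Y_i$. Both steps preserve the uniform distribution. The total flight time is $t\ell^{1/8}=L^{1/8}$. The following estimate is proved in Appendix~\ref{app:survive}.

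\begin{lemma}\label{survive}
There is an absolute constant $c_1\in(0,1/256]$ with the following property. Suppose that more than $\eta|V|$ sites are rare, that $t\ge1/(c_1\eta)$, and that every run has at least $2L$ sites. Then for each $i\le t$,
\[
\P\big(Y_i\text{ is rare, and }s(X_0),s(X_t)\text{ differ at }h(Y_i)\big)\ \ge\ 2(c_1\eta)^{11/10}\,t^{-4/5}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{predict}]
Take $t=\lceil(2\lambda)^5(c_1\eta)^{-6}\rceil$, and choose $C_1$ so that $P\ge8t^{11}$. Then $PR\ge4tL$. For $y\in W$, let $Z_y$ count the rounds $i$ in which $Y_i$ is rare and $s(X_0),s(y)$ differ at $h(Y_i)$. Put $Z=Z_{X_t}$. If more than $\eta|V|$ sites are rare, Lemma~\ref{survive} gives
\begin{equation}\label{many}
\E Z\ge2(c_1\eta)^{11/10}t^{1/5}\ge4\lambda .
\end{equation}

On the other hand, given the past, $Y_i$ is uniform on a block. For fixed $y$, round $i$ therefore contributes to $Z_y$ with conditional probability at most $\rho(X_0,y)/(PR)$. Hence $\E[2^{Z_y}\mid X_0]\le\exp\big(t\rho(X_0,y)/(PR)\big)$. Summing over all possible endpoints $y$,
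\[
\E\exp\Big(Z\ln2-\frac{t\rho(X_0,X_t)}{PR}\Big)\le|W|\le e^\lambda .
\]
A resampling moves the walk by at most $R$, and a jump by $k$ moves it by at most $|k|$. So
\[
\E\rho(X_0,X_t)\le tR+2L^{1/8}\sum_{k=1}^Lk^{-1/8}\le4L .
\]
Jensen's inequality now gives $\E Z\le(\lambda+1)/\ln2<3\lambda$, contradicting \eqref{many}.
\end{proof}

\subsection{Shortening the list of candidate queries}

Fix $\eta\in(0,1)$, take $P$ from Lemma~\ref{predict}, and put $\Lambda=13d\lambda P/\eta$. A \emph{state} is a pair $(\cL,V)$ in which $V$ is a disjoint union of $\cL$-runs, each with at least $|\cL|/\Lambda$ sites. The full arrangement together with all sites is a state.

\begin{lemma}\label{stage}
Let $(\cL,V)$ be a state with $|\cL|\ge\Lambda^2$. There are a set $S\subseteq\cL$ of at most $\Lambda^2$ queries and, for each answer vector $a\in\{\pm1\}^S$, a state $(\cL_a,V_a)$ such that
\begin{enumerate}
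\item[(i)] $|\cL_a|\le|\cL|/2$;
\item[(ii)] $V_a\subseteq V$, and $c_v$ gives the answers $a$ for every $(v,h)\in V_a$;
\item[(iii)] $\sum_a|V_a|\ge(1-3\eta)|V|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $R=|\cL|/(\Lambda P)$. Then $R\ge13d\lambda/\eta$, and every run has at least $PR$ sites. Include each member of $\cL$ in $S$ independently with probability $3\lambda/R$. Call a site $(v,h)\in V$ \emph{hit} if $B_v\cap S\neq\emptyset$. Two sites at distance more than $R$ agree on $S$ with probability at most $e^{-3\lambda}$, and there are at most $e^{2\lambda}/8$ pairs of sites. By a union bound and Markov's inequality, with probability at least $1-\frac18-\frac14-\frac14$ all of the following hold:
\begin{itemize}
\item sites of $V$ that agree on $S$ are within distance $R$;
\item $|S|\le12\lambda\Lambda P\le\Lambda^2$;
\item at most $12d\lambda|V|/R\le\eta|V|$ sites are hit.
\end{itemize}
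Fix such an $S$, and partition $V$ into blocks according to $a=s(x)|_S$. Let $\cL_a$ be the set of labels of the sites in block $a$ that are not rare. Then $|\cL_a|\le PR=|\cL|/\Lambda$, which gives (i).

We delete sites in three steps. First delete the hit sites. This breaks the runs into at most $|V|/(PR)+12d\lambda|V|/R\le13d\lambda|V|/R$ pieces. No label in a piece belongs to $S$, so each piece lies in a single block $a$. The cells $c_v$ of its sites give the answers $a$, because these sites are not hit.

Next delete the rare sites, of which there are at most $\eta|V|$ by Lemma~\ref{predict}. Each piece in block $a$ becomes an $\cL_a$-run.

Finally delete the pieces that now have fewer than $PR/\Lambda$ sites. This removes at most $13d\lambda P|V|/\Lambda=\eta|V|$ sites. Let $V_a$ be what remains of block $a$. Its runs have at least $PR/\Lambda\ge|\cL_a|/\Lambda$ sites, so $(\cL_a,V_a)$ is a state, and (ii) and (iii) hold.
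\end{proof}

Since the ratio $\Lambda$ does not deteriorate, the lemma can be iterated. This gives the main theorem.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds. Assume \textbf{A1-2}, $d\ge1$ and $n\ge2$. For every $0<\delta\le1/2$, the algorithm of Figure~\ref{alg} satisfies
\[
\P_\U\Big(M_n>(d\log_2n/\delta)^C\Big)\le\delta .
\]
If instead $\pi$ gives each ranking probability at most $c/|\Sigma_{n,d}|$, the same event has $\P_\pi$-probability at most $c\delta$.
\end{theorem}
\begin{proof}
The second statement follows from the first. If $n<64d^2/\delta$, then $M_n\le N$ is already within the bound. So assume $n\ge64d^2/\delta$ and take $\eta=\delta/(48d\log_2N)$.

\emph{A shallow tree.} Start from the state consisting of $\cH$ and all sites. While $|\cL|\ge\Lambda^2$, request the queries $S$ of Lemma~\ref{stage} and pass to the state indexed by the answers. Then request every query in the remaining list. The lemma is applied at most $\log_2N$ times along any path, so this decision tree has depth at most
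\[
D=\Lambda^2(1+\log_2N)=(d\log_2n/\delta)^{O(1)} .
\]
The states at each level have disjoint sets of sites. Hence at most $3\eta\log_2N\cdot d\binom Nd=\frac\delta{16}\binom Nd$ sites are deleted in total.

Call $v$ \emph{good} if none of its $d$ sites is deleted. By (ii) these sites all follow the path of $c_v$, so the last list on that path contains $B_v$. By Lemma~\ref{vertex}, the cells of distinct good vertices reach distinct leaves. Let $G$ be the set of rankings that correspond to such cells. Lemmas~\ref{count} and~\ref{vertex} give
\[
|\Sigma_{n,d}\setminus G|\le\Big(\frac\delta{16}+\frac{4d}N\Big)\binom Nd\le\frac\delta4\,|\Sigma_{n,d}| .
\]

\emph{Comparison with the greedy algorithm.} Call a set $K$ reached by the greedy algorithm \emph{spoiled} if $|K\setminus G|>|K|/4$. The spoiled sets with no spoiled predecessor are disjoint. So at most $\delta|\Sigma_{n,d}|$ rankings ever lead to a spoiled set.

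Suppose $K$ is not spoiled and $|K|\ge2$. Descend the shallow tree, giving to each query the majority answer of $K$. At most one member of $G$ agrees with all these answers, so at least $\frac34|K|-1\ge\frac14|K|$ members of $K$ disagree with one of them. Some query therefore has at least $|K|/(4D)$ members of $K$ on its minority side. The greedy query then leaves at most $(1-1/(4D))|K|$ rankings, whatever the answer. A ranking that never leads to a spoiled set is thus identified within $\lceil4D\ln|\Sigma_{n,d}|\rceil=(d\log_2n/\delta)^{O(1)}$ queries.
\end{proof}

Bisectors entered the argument only through Lemma~\ref{count}. The same proof locates all but a $\delta$ fraction of the cells of any simple arrangement of $N\ge2$ hyperplanes, as considered in \cite{kumar}, with $(d\log_2N/\delta)^{O(1)}$ queries to its own hyperplanes. It also shows that the average cost of ranking is sublinear as soon as $n$ exceeds a fixed power of $d$.

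\begin{corollary}\label{mean}
Assume \textbf{A1-2} and let $c=1/(C+1)$. Some algorithm has $\E_\U[M_n]\le2d\,n^{1-c}\log_2^2n$.
\end{corollary}
\begin{proof}
Put $\delta=d\,n^{-c}\log_2n$. If $\delta>1/2$, sort with at most $n\log_2n$ comparisons. Otherwise run the greedy algorithm for at most $n^{1-c}$ queries, and sort if it has not finished. By Theorem~\ref{main} the expected cost is at most $n^{1-c}+\delta n\log_2n$.
\end{proof}

We leave open whether the mean is also polynomial in $d$ and $\log n$, and whether the power of $\log n$ in Theorem~\ref{main} can be reduced to one.

\appendix
\section{Appendix}

\subsection{A fractional Hardy inequality}

Put $p=10/11$ and $\nu=1/11$, and let
\[
\cA g(x)=\sum_{0<|k|\le L}|k|^{-9/8}\big(g(x+k)-g(x)\big)
\]
be the generator of a flight. Spreading mass out increases $\sum g^p$, while losing mass at the ends of an interval decreases it. The next lemma says that the first effect pays for the second, up to an error at the largest scale.

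\begin{lemma}\label{hardy}
Let $T\ge2L$, and let $g:\mathbb Z\to\R$ be positive on $I=\{1,\dots,T\}$ and zero elsewhere. Let $I_0$ consist of the first $L$ and the last $L$ points of $I$. Then, for an absolute constant $C_0$,
\[
p\sum_{x\in I}g(x)^{-\nu}\cA g(x)\ \ge\ -C_0L^{-1/8}\sum_{x\in I_0}g(x)^p .
\]
\end{lemma}
\begin{proof}
Let $\kappa(x)$ be the total rate of jumps from $x$ that leave $I$. It vanishes outside $I_0$. The left side equals
\[
\sum_{\substack{x,y\in I\\0<y-x\le L}}(y-x)^{-9/8}\,\Gamma(x,y)-p\sum_{x\in I_0}\kappa(x)g(x)^p,
\]
where $\Gamma(x,y)=p\big(g(x)-g(y)\big)\big(g(y)^{-\nu}-g(x)^{-\nu}\big)\ge0$. Keep only the pairs within the first $L$ points or within the last $L$ points. The two ends are disjoint and symmetric, so we treat the first. There we may also lower the weight $(y-x)^{-9/8}$ to $y^{-9/8}$.

For $w>0$, the weighted arithmetic--geometric mean inequality gives $p\,g(x)g(y)^{-\nu}+\nu w\,g(y)^p\ge w^\nu g(x)^p$. Expanding $\Gamma$, we obtain
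\[
\Gamma(x,y)\ge(w^\nu-1)\,g(x)^p-(\nu w+1)\,g(y)^p .
\]
Use this with $w=(y/x)^p$. The coefficient of $g(z)^p$, for $1\le z\le L$, is then at least
\[
\beta(z)=\sum_{y=z+1}^Ly^{-9/8}(y/z)^{p\nu}-\sum_{y>z}y^{-9/8}-z^{-9/8}\sum_{x=1}^{z-1}\big(\nu(z/x)^p+1\big)-\sum_{k\ge z}k^{-9/8}.
\]
By comparison with integrals, the three subtracted terms are at most $8z^{-1/8}$, $2z^{-1/8}$ and $9z^{-1/8}$. Put $\gamma=\frac18-p\nu=\frac{41}{968}$. The first term is at least
\[
z^{-p\nu}\,\frac{(2z)^{-\gamma}-L^{-\gamma}}{\gamma}\ \ge\ z^{-1/8}\big(22-24(z/L)^\gamma\big).
\]
Hence $\beta(z)\ge z^{-1/8}\big(3-24(z/L)^\gamma\big)$. This is nonnegative for $z\le8^{-1/\gamma}L$. For larger $z$ it is at least $-24\cdot8^{1/(8\gamma)}L^{-1/8}$.
\end{proof}

\subsection{Proof of Lemma~\ref{survive}}\label{app:survive}

\begin{proof}
Put $c_1=e^{-C_0}/256$ and $b=2/\ell$, and fix a round $i$.

\emph{Round $i$.} The flight from $Y_i$ contains a jump of length in $(\ell,2\ell]$ with probability at least $1/2$, since the number of such jumps is Poisson with mean at least $2\ell(2\ell)^{-9/8}\ell^{1/8}=2^{-1/8}$. Condition on this event and on the history up to $Y_i$, and let $2T$ be the length of the current cycle. The first such jump takes each of its values with probability at most $b$. These values are distinct modulo $2T$, and the jump is independent of the sum of the other jumps. So the total displacement modulo $2T$ is symmetric and has all atoms at most $b$.

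Coordinate $h(Y_i)$ is reversed exactly when the displacement lies in $\{1,\dots,T\}$ modulo $2T$. It therefore takes each of its two values with conditional probability at least $(1-2b)/2\ge1/4$.

Let $\mathcal E$ be the event that $Y_i$ is rare, such a jump occurs, and $s(X_0),s(X_i)$ differ at $h(Y_i)$. Since $Y_i$ is uniform on $W$, we have $\P(\mathcal E)\ge\frac\eta2\cdot\frac12\cdot\frac14=\frac\eta{16}$. From the end of round $i$ onward, call the walk \emph{alive} if $\mathcal E$ holds and coordinate $h(Y_i)$ has not changed since the end of that round. It suffices to bound from below the probability of being alive after round $t$.

At each moment define, for $x\in W$ and $h\in\cL$,
\[
f(x,h)=|W|\cdot\P\big(\text{the walk is alive and at }x,\text{ and }h(Y_i)=h\big).
\]
A cycle has at most one rare site with a given label. So the bound on atoms gives $f\le b$ at the end of round $i$. Afterwards each $f(\cdot,h)$ evolves by symmetric substochastic kernels, and $f\le b$ persists.

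\emph{The potential.} Define $\epsilon>0$ by $\epsilon^p=c_1\eta t^{-8}b^p$, and put
\[
\psi(u)=(u+\epsilon)^p-\epsilon^p,\qquad \Phi=\frac1{|W|}\sum_{x\in W}\sum_{h\in\cL}\psi\big(f(x,h)\big).
\]
The function $\psi$ is increasing and concave. It satisfies $\psi(0)=0$, $\psi(u)\le\epsilon^{-\nu}u$ and $b^p/2\le\psi(b)\le b^p$. At the end of round $i$, concavity gives
\begin{equation}\label{start}
\Phi\ge\frac{\psi(b)}b\,\P(\mathcal E)\ge\frac{\eta\ell b^p}{64}.
\end{equation}

\emph{Resampling.} Fix a block $K$ and a coordinate $h$. The sign at $h$ splits $K$ into parts $K^\pm$ of proportions $\alpha_\pm$. On $K^\pm$, resampling replaces $f(\cdot,h)$ by $\alpha_\pm$ times its average over $K^\pm$. By concavity, the sum of $\psi(f)$ over $K^\pm$ retains at least the fraction $\alpha_\pm$ of its value. The loss on $K$ is thus at most $2\alpha_+\alpha_-|K|b^p$. The sum of $2\alpha_+\alpha_-$ over $h$ is the mean distance between two independent uniform sites of $K$, which is at most $R$. So one resampling lowers $\Phi$ by at most $Rb^p$.

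\emph{Flights.} Fix a cycle of length $2T$ and a coordinate $h$. If $h$ is constant on the cycle, the flight acts on $f(\cdot,h)$ there by a doubly stochastic kernel, and $\sum\psi(f)$ does not decrease. Otherwise $h$ splits the cycle into two arcs of $T$ sites. Identify one of them with $I$, and extend $f(\cdot,h)$ from $I$ by zero. On $I$ its time derivative is $\cA f$. For $g=f+\epsilon\mathbf 1_I$ we have $\cA f\ge\cA g$ on $I$, because $\cA\mathbf 1_I\le0$ there. By Lemma~\ref{hardy}, the time derivative of $\sum_I\psi(f)$ is at least
\[
-C_0L^{-1/8}\sum_{I_0}\big(\psi(f)+\epsilon^p\big).
\]
The cycle has $2T$ such arcs in all, and $|I_0|=2L$ for each. Summing over arcs and cycles, $\Psi=\Phi+2L\epsilon^p$ satisfies $\Psi'\ge-C_0L^{-1/8}\Psi$ during flights.

\emph{Conclusion.} The remaining flight time is at most $L^{1/8}$, and there are at most $t$ resamplings. We also have $tR\le\ell/t\le c_1\eta\ell$ and $2L\epsilon^p=2c_1\eta\ell b^p$. By \eqref{start}, after round $t$,
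\[
\Phi\ge e^{-C_0}\frac{\eta\ell b^p}{64}-tRb^p-2L\epsilon^p\ge(4c_1-c_1-2c_1)\,\eta\ell b^p=c_1\eta\ell b^p .
\]
The probability of being alive is therefore
\[
\frac1{|W|}\sum_{x,h}f(x,h)\ \ge\ \epsilon^\nu\Phi\ \ge\ (c_1\eta t^{-8})^{1/10}\,b^\nu\cdot c_1\eta\ell b^p=2(c_1\eta)^{11/10}t^{-4/5}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}\label{app:lower}

\begin{proof}
\emph{A family of rankings.} A \emph{code} is a set of disjoint pairs $b_i<a_i$ in $\{1,\dots,n\}$. We call the $a_i$ its \emph{roots}. Put $\chi(a)=(-1)^{\#\{i:\,a_i>a\}}$ and define scores
\[
z_a=\chi(a)\,a\quad\text{if $a$ is not a root},\qquad z_{a_i}=z_{b_i}-\chi(a_i)/3 .
\]
The scores are distinct, and the code's ranking lists the objects by increasing score.

The ranking determines the code. To see this, examine $a=n,n-1,\dots,1$ in turn, so that $\chi(a)$ is known when we reach $a$. Then $a$ is a root exactly when it fails to maximize $\chi(a)z_{a'}$ over $a'\le a$. In that case its partner is the next object in the ranking in the direction $\chi(a)$.

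\emph{The configuration.} Let $u_a$ be the unit vector in the direction $(1,a,\dots,a^{d-1})$, and put $\theta_a=\xi^au_a$. We claim that for large $\xi$ the ranking of every code with $d$ pairs is realized. Let $a^*$ be the largest root and write $2r=\xi^{a^*}y$. The reference $r$ ranks the objects by
\[
F_a=\|\theta_a\|^2-2\langle\theta_a,r\rangle=\xi^{a^*+a}\big(\xi^{a-a^*}-\langle u_a,y\rangle\big).
\]
The vectors $u_{a_i}$ form a basis, so we can choose $y$ with $F_{a_i}=\operatorname{sign}(z_{a_i})\,\xi^{a^*+|z_{a_i}|}$ for all $i$. Since $|z_{a_i}|<a_i$, as $\xi\to\infty$ the vector $y$ tends to the solution $y^0$ of $\langle u_{a_i},y^0\rangle=\mathbf 1\{a_i=a^*\}$. Now $\langle u_a,y^0\rangle$ has the sign of $\prod_{a_i\ne a^*}(a-a_i)$, which is $-\chi(a)$ for every non-root $a<a^*$. Hence
\[
F_a=\operatorname{sign}(z_a)\,\Theta\big(\xi^{a^*+|z_a|}\big)\quad(a\le a^*),\qquad F_a\sim\xi^{2a}\quad(a>a^*).
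\]
For large $\xi$ these values are ordered like the scores. There are finitely many codes, so one $\xi$ serves them all. A small generic perturbation of the objects then ensures \textbf{A1} and preserves these rankings.

\emph{Hiding an interval.} By averaging we may assume that the algorithm is deterministic. Put $T=\lfloor n/(64m)\rfloor\ge n/(128m)$. Draw $d$ pairs $b_i<a_i$ independently and uniformly. For $i<j$ let $E_{ij}$ be the event that the pairs form a code, that $0<a_j-a_i\le T$, and that the code's ranking takes more than $m$ queries.

Fix $i<j$. With probability at least $1-2d^2/n\ge1/2$, the other $d-2$ pairs form a code. Condition on them, and answer queries according to their ranking. Continue until the algorithm has made $m$ queries, stops, or has no consistent ranking left. Let $A$ consist of the objects in these queries and in the $d-2$ pairs, so $|A|\le4m$.

Complete the code with $0<a_j-a_i\le T$ and $[a_i,a_j]\cap A=\emptyset$. This changes no score outside $[a_i,a_j]$, so the completed code gives the same answers. There are at least $n/2-T-4m(T+1)\ge n/4$ choices of $a_i\in[n/2,n-T]$ with $[a_i,a_i+T]\cap A=\emptyset$. For each there are $T$ choices of $a_j$, and at least $n/4$ choices below $a_i$ for each of $b_i$ and $b_j$. These $Tn^3/64\ge2$ or more completions have distinct rankings and give the same answers, so all of them take more than $m$ queries. Therefore
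\[
\P(E_{ij})\ge\frac12\cdot\frac{Tn^3}{64N^2}\ge\frac T{32n}.
\]

Each $a_i$ has atoms at most $2/n$, so two distinct events $E_{ij}$ occur together with probability at most $(2T/n)^2$. Put $k=\binom d2$. Then $k\ge d^2/4$ and $2kT/n\le1/64$. Bonferroni's inequality gives
\[
\P\Big(\bigcup_{i<j}E_{ij}\Big)\ge\frac{kT}n\Big(\frac1{32}-\frac{2kT}n\Big)\ge\frac{kT}{64n}\ge2^{-15}\,\frac{d^2}m .
\]
Each code arises from $d!$ of the $N^d$ outcomes, and $|\Sigma_{n,d}|\le2N^d/d!$ by Lemma~\ref{count}. Hence $\P_\U(M_n>m)\ge2^{-16}d^2/m$.
\end{proof}

\end{document}
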